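# A Short Proof of the Error Bound for Differentially Private Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Frobenius error bound of Su, Guo and Zhang for the differentially private graphical lasso. The optimality condition and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ lead directly to a linear inequality for the error. No Taylor expansion, Kronecker product or localization argument is needed. The bound as originally printed omits a diagonal term. Under the assumptions of the original proof, we show that it holds exactly when the dimension is at most a constant multiple of the number of edges, and we supply the missing term otherwise. The same argument proves consistency of the private ridge estimator.

## 1 Introduction

The zeros of a Gaussian precision matrix encode conditional independence, which makes its estimation a basic task in graphical modelling. Let $X$ be a $p\times n$ matrix with independent $\mathcal N(0,\Sigma^*)$ columns, and put $S=XX^T/n$. Two standard estimators of $\Theta^*=(\Sigma^*)^{-1}$ minimize a penalized negative log-likelihood over positive definite matrices. The graphical lasso [1] uses
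$$-\log|\Theta|+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_1,\tag{1.1}$$
where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. The ridge estimator [16] uses
$$-\log|\Theta|+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_F^2.\tag{1.2}$$

For sensitive data, Su, Guo and Zhang [11] obtain $(\epsilon,\delta)$-differential privacy by adding Gaussian noise to $S$, as in [4, 14]. Suppose that
$$kI\preceq\Sigma^*\preceq k^{-1}I\quad\text{for a constant }0<k\le1,\tag{1.3}$$
and that $\Theta^*$ has $s$ nonzero off-diagonal entries. Put
$$\lambda_n=\frac{p^2\sqrt{\log(1/\delta)}}{\epsilon n}+\sqrt{\frac{\log p}{n}},\qquad r_n=\lambda_n\sqrt s.$$
Their main result, Theorem 4.2, asserts that for $\lambda\asymp\lambda_n$ the private graphical lasso satisfies
$$\|\widehat\Theta_{priv}-\Theta^*\|_F=\mathcal O(r_n)\tag{1.4}$$
with high probability. Their proof assumes that $r_n\to0$, and it takes the constant in $\lambda$ large enough to dominate the noise. We keep both conventions.

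The proof in [11] follows Rothman et al. [9]. It expands $\log|\Theta|$ with an integral remainder, bounds a Kronecker-product Hessian on a small sphere, and uses convexity to trap the minimizer inside that sphere. Later proofs use restricted strong convexity [6, 13]. The closest to ours is that of Sun et al. [12, Lemmas A.3 and A.4], who work with the symmetrized Bregman divergence and an intermediate estimator confined to a small ball. These arguments localize for a common reason. At distance $d$ from $\Theta^*$, the Hessian estimate gives a lower bound of order $d^2/(1+d)^2$. This stays bounded, so comparing it with an upper bound linear in $d$ cannot exclude a large error.

We compute the divergence exactly instead. Only one factor in the resulting denominator depends on the estimator, so the lower bound has order $d^2/(1+d)$. Cancelling $d$ leaves a linear inequality for the error of the estimator itself. One displayed line, in Lemma 4.1, thus replaces the expansion, the Hessian estimate and the localization.

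The ingredients have precedents. Huang and Zhang [5] and Soloff et al. [10] bound the same divergence through optimality conditions. The latter also note that it is comparable to the squared Frobenius distance when both spectra are bounded. Growth of the form $d^2/(1+d)$ is familiar for self-concordant functions [8, Theorem 4.1.7]. Our treatment of isolated vertices is suggested by the screening rules in [1, 7], and the tail bound uses the standard polarization argument, as in [2]. None of these results is assumed below.

The statement (1.4) needs a correction: it is false for very sparse graphs, and the non-private rate in [9] indeed has $s+p$ in place of $s$. We prove that (1.4) always holds once the diagonal entries at isolated vertices are set aside, and we bound those entries from both sides. It follows that (1.4) holds as printed if and only if $p=\mathcal O(s)$. The proof also allows the factor $p^2$ in $\lambda_n$ to be lowered to $\sqrt{\log p}$.

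Section 2 collects background and Section 3 recalls the estimators. The proofs are in Section 4. Section 5 shows that neither the correction nor a smallness assumption can be avoided, and Section 6 concludes.

## 2 Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$, and $\|A\|_2$ is the spectral norm. Condition (1.3) is in force throughout.

### 2.1 Differential privacy

A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(\mathcal M(Y)\in\mathcal S)\le e^\epsilon\Pr(\mathcal M(Y')\in\mathcal S)+\delta$$
for every measurable $\mathcal S$ and all datasets $Y,Y'$ that differ in one record [3]. Our subject is accuracy, and privacy enters the proofs only through the size of the added noise.

### 2.2 Optimality condition for the graphical lasso

Replace $S$ in (1.1) by a symmetric matrix $\Sigma^*+W$ with $\|W\|_\infty\le\lambda$. Since $\langle W,\Theta\rangle+\lambda\|\Theta\|_1\ge0$, the objective is at least $\sum_i(k\varphi_i-\log\varphi_i)$, where the $\varphi_i$ are the eigenvalues of $\Theta$. Its sublevel sets are therefore compact subsets of the positive definite cone. By strict convexity it has a unique minimizer $\widehat\Theta$.

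The cone is open and the gradient of $\log|\Theta|$ is $\Theta^{-1}$, so the zero-subgradient condition reads
$$\widehat\Theta^{-1}=\Sigma^*+W+\lambda Z,\qquad |Z_{ij}|\le1,\qquad Z_{ij}\widehat\Theta_{ij}=|\widehat\Theta_{ij}|.\tag{2.1}$$

## 3 Methods

Both algorithms of [11] start from $\widetilde S=S+E$. Here $E$ is symmetric, and its entries on and above the diagonal are independent $\mathcal N(0,\beta^2)$ variables with
$$\beta=\frac{2\sqrt{\log(1.25/\delta)}}{\epsilon n}.$$
From now on $W=\widetilde S-\Sigma^*$, and $\widehat\Theta$ abbreviates the output $\widehat\Theta_{priv}$ of the algorithm under discussion.

**Algorithm 1 (private ridge estimator)** minimizes (1.2) with $\widetilde S$ in place of $S$. It does so by replacing each eigenvalue $\varphi$ of $\widetilde S$ with the positive root $\theta$ of $1/\theta=\varphi+2\lambda\theta$. Hence
$$\widehat\Theta^{-1}=\Sigma^*+W+2\lambda\widehat\Theta.\tag{3.1}$$

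**Algorithm 2 (private graphical lasso)** minimizes (1.1) with $\widetilde S$ in place of $S$, using ADMM. As in [11], we analyse the exact minimizer.

**Remark 3.1.** The privacy guarantee in [11] requires every column of $X$ to have norm at most one. The accuracy theorems, there and here, concern an unnormalized Gaussian sample. To have both properties, project the columns onto the ball of radius $b$, where $b^2=(2p+4\log(n/\eta))/k$, and multiply $\beta$ by $b^2$. Since $\mathbb E e^{\chi_p^2/4}=2^{p/2}$, Markov's inequality shows that no column moves, except with probability $\eta$. Theorem 4.2 below holds for every $\beta$, so it then applies with failure probability $2\eta$.

## 4 Theoretical analysis

One matrix lemma serves both estimators. The proof of the main result, Theorem 4.2, uses only (2.1) and Lemmas 4.1 and 4.2.

### 4.1 The private ridge estimator

We begin with the fixed-dimension consistency result [11, Theorem 4.1], making its high-probability event explicit.

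**Theorem 4.1.** *Fix $p,\Sigma^*,\epsilon,\delta$, and let $\lambda>0$ tend to zero almost surely as $n\to\infty$. Put $a=\|W+2\lambda\Theta^*\|_F$ and $\mathcal E_n=\{a\le k/2\}$. Then $\Pr(\mathcal E_n)\to1$, and the output of Algorithm 1 satisfies*
$$\mathbb E\big(\|\widehat\Theta-\Theta^*\|_F^2\mid\mathcal E_n\big)\to0.$$

The key point of the following lemma is that it assumes no bound on $B$.

**Lemma 4.1.** *Let $A,B$ be positive definite with $\|A\|_2\le1/k$, and let $0\le a\le k/2$. If*
$$\langle A^{-1}-B^{-1},B-A\rangle\le a\|B-A\|_F,$$
*then $\|B-A\|_F\le2a/k^2$.*

*Proof.* Put $\Delta=B-A$ and $d=\|\Delta\|_F$, and assume $d>0$. We have $A^{-1}-B^{-1}=A^{-1}\Delta B^{-1}$ and $\|B\|_2\le k^{-1}+d$. Therefore
$$ad\ \ge\ \operatorname{tr}(A^{-1}\Delta B^{-1}\Delta)=\|A^{-1/2}\Delta B^{-1/2}\|_F^2\ \ge\ \frac{d^2}{\|A\|_2\|B\|_2}\ \ge\ \frac{k^2d^2}{1+kd}.$$
Thus $k^2d\le a+akd\le a+k^2d/2$. ∎

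*Proof of Theorem 4.1.* Let $\Delta=\widehat\Theta-\Theta^*$. By (3.1),
$$\langle\Sigma^*-\widehat\Theta^{-1},\Delta\rangle=-\langle W+2\lambda\Theta^*,\Delta\rangle-2\lambda\|\Delta\|_F^2\le a\|\Delta\|_F.$$
On $\mathcal E_n$, Lemma 4.1 gives $\|\Delta\|_F\le2a/k^2\le1/k$. The law of large numbers and $\beta,\lambda\to0$ show that $a\to0$ in probability. Hence $\Pr(\mathcal E_n)\to1$, and bounded convergence finishes the proof. ∎

### 4.2 The private graphical lasso

Call an index $i$ *isolated* if $\Theta^*_{ij}=0$ for all $j\ne i$. Such an index forms a $1\times1$ diagonal block of both $\Theta^*$ and $\Sigma^*$. Let $q$ be the number of isolated indices. Every other row of $\Theta^*$ has a nonzero off-diagonal entry, so $p-q\le s$. For $0<\eta<1$ put
$$L=\log\frac{4p^2}{\eta},\qquad \tau=\frac1k\sqrt{\frac{8L}{n}}+\beta\sqrt{2L}.$$

**Theorem 4.2.** *Suppose that $n\ge8L$, $\lambda\ge\tau$ and $6\lambda\sqrt s\le k$. With probability at least $1-\eta$, the minimizer in Algorithm 2 exists, is unique, and satisfies*
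$$\widehat\Theta-\Theta^*=\Delta-D,\qquad\|\Delta\|_F\le\frac{6\lambda\sqrt s}{k^2}.\tag{4.1}$$
*Here $D$ is diagonal, $D_{ii}=0$ unless $i$ is isolated, and for isolated $i$*
$$\frac{k^2(\lambda-\tau)}{1+\lambda}\le D_{ii}\le\frac{2\lambda}{k^2}.\tag{4.2}$$
*In particular, $\|\widehat\Theta-\Theta^*\|_F\le(6\sqrt s+2\sqrt q)\lambda/k^2$.*

The only probabilistic input is a standard entrywise bound, which we prove for completeness.

**Lemma 4.2.** *If $n\ge8L$, then $\|W\|_\infty\le\tau$ with probability at least $1-\eta$.*

*Proof.* For standard normal $g$ and $|u|\le1/4$,
$$\log\mathbb E e^{u(g^2-1)}=-u-\tfrac12\log(1-2u)\le2u^2.$$
Let $t=\sqrt{8L/n}\le1$. For fixed $v\ne0$, the ratio $v^TSv/v^T\Sigma^*v$ is distributed as $\chi_n^2/n$. Markov's inequality with $u=\pm t/4$ therefore gives
$$|v^T(S-\Sigma^*)v|\le t\,v^T\Sigma^*v$$
except with probability at most $2e^{-nt^2/8}=2e^{-L}$. If this holds for the $p^2$ nonzero vectors $e_i\pm e_j$ with $i\le j$, polarization gives
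$$4|S_{ij}-\Sigma^*_{ij}|\le2t(\Sigma^*_{ii}+\Sigma^*_{jj})\le4t/k.$$
Also $\Pr(|E_{ij}|>\beta\sqrt{2L})\le2e^{-L}$. The total failure probability is at most $4p^2e^{-L}=\eta$. ∎

*Proof of Theorem 4.2.* Work on the event $\|W\|_\infty\le\tau$. By Section 2.2, the minimizer exists, is unique, and satisfies $\widehat\Theta^{-1}=\Sigma^*+R$ with $R=W+\lambda Z$. Since $\widehat\Theta_{ii}>0$ forces $Z_{ii}=1$, we have
$$|R_{ij}|\le2\lambda,\qquad R_{ij}\widehat\Theta_{ij}\ge0,\qquad R_{ii}\ge\lambda-\tau\ge0.\tag{4.3}$$

Let $R^0$ keep the entries $R_{ii}$ with $i$ isolated and be zero elsewhere. Put
$$A=(\Sigma^*+R^0)^{-1},\qquad\Delta=\widehat\Theta-A,\qquad D=\Theta^*-A.$$
If no index is isolated, then simply $A=\Theta^*$. In general $R^0\succeq0$ gives $\|A\|_2\le1/k$. Moreover, $D$ vanishes outside the isolated $1\times1$ blocks, where
$$D_{ii}=\frac{R_{ii}}{\Sigma^*_{ii}(\Sigma^*_{ii}+R_{ii})}.$$
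This increases with $R_{ii}$ and decreases with $\Sigma^*_{ii}\in[k,1/k]$, so (4.3) gives (4.2).

Let $T$ be the support of $\Theta^*$ with the isolated diagonal positions removed. Then $|T|=s+p-q\le2s$. Outside $T$, the product $(R-R^0)_{ij}\Delta_{ij}$ is zero on the diagonal and equals $R_{ij}\widehat\Theta_{ij}\ge0$ off it. By Cauchy–Schwarz,
$$\langle A^{-1}-\widehat\Theta^{-1},\Delta\rangle=-\langle R-R^0,\Delta\rangle\le2\lambda\sum_{(i,j)\in T}|\Delta_{ij}|\le3\lambda\sqrt s\,\|\Delta\|_F.$$
Lemma 4.1 with $a=3\lambda\sqrt s$ gives (4.1). ∎

It remains to substitute the tuning parameter of [11].

**Corollary 4.1.** *Let $s\ge1$ and $\delta\le1/2$. Fix $\gamma>0$ and $C>C_0:=4\sqrt{\gamma+4}/k$. Take $\lambda=C\lambda_n$ and suppose $r_n\to0$. For large $n$, with probability at least $1-p^{-\gamma}$,*
$$\|\widehat\Theta-\Theta^*\|_F=\mathcal O\big(\lambda_n\sqrt{s+q}\big).$$
*In particular, (1.4) holds whenever $p=\mathcal O(s)$, which includes all graphs without isolated vertices. Without this restriction, the spectral norm of the error and the Frobenius norm of its off-diagonal part are still $\mathcal O(r_n)$. All of this remains true if $\lambda_n$ is replaced throughout by*
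$$\mu_n=\frac{\sqrt{\log p\,\log(1/\delta)}}{\epsilon n}+\sqrt{\frac{\log p}{n}}.$$

*Proof.* Take $\eta=p^{-\gamma}$. Since $p\ge2$, we have $L\le(\gamma+4)\log p$. Also $\log(1.25/\delta)\le2\log(1/\delta)$, so $\tau\le C_0\mu_n\le C_0\lambda_n$. The other two hypotheses of Theorem 4.2 hold for large $n$ because $r_n\to0$. The conclusions follow from (4.1) and (4.2). ∎

Wang and Allen [15] state the non-private off-diagonal rate, working under $(p+s)\log p/n\to0$. Here only $\lambda\sqrt s$ has to be small.

## 5 Examples

These examples mark the limits of (1.4). They play no part in the proofs above.

### 5.1 Graphs with many isolated vertices

In the setting of Corollary 4.1 we have $\lambda-\tau\ge(C-C_0)\lambda_n$ and $\lambda\to0$. Hence (4.1) and (4.2) give, for large $n$ and with probability at least $1-p^{-\gamma}$,
$$\frac{\|\widehat\Theta-\Theta^*\|_F}{r_n}\ \ge\ \frac{k^2(C-C_0)}{2}\sqrt{\frac qs}-\frac{6C}{k^2}.$$
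Since $q\ge p-s$, the bound (1.4) fails whenever $p/s$ is unbounded. It also fails for $s=0$, where $r_n=0$ but the error is $-D\ne0$.

The gap in [11] lies in its decomposition of $\|\Theta^*+\Delta\|_1$. That step uses $|\Theta^*_{ii}+\Delta_{ii}|=|\Theta^*_{ii}|+|\Delta_{ii}|$, which is false when the diagonal error is negative.

### 5.2 A dense graph with $r_n$ of constant order

The assumption $r_n\to0$ appears in the proof in [11] but not in the statement. It cannot simply be dropped.

Let $p=3^m$, index the coordinates by $\mathbb F_3^m$, and put $H_{xy}=2\cos(2\pi\,x\cdot y/3)$. This entry is $2$ if $x\cdot y=0$ and $-1$ otherwise. Since $H$ is the sum of the Fourier matrix and its conjugate, $\|H\|_2\le2\sqrt p$. Thus
$$\Theta^*=I+\frac{H}{4\sqrt p}$$
satisfies (1.3) with $k=1/2$, and all its entries have modulus at least $1/(4\sqrt p)$. At most $p^2/3+2p$ entries are positive, so their signs sum to at most $-p^2/3+4p$.

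Fix $\epsilon$ and $\delta$, and take $n=p^3$ and $\eta=1/p$. Then $\lambda_n\asymp1/p$, $r_n\asymp1$ and $\tau=o(1/p)$. Let $\lambda=C\lambda_n$, with any constant $C$ large enough that $\lambda\ge12/p$. For large $p$, condition (2.1) holds on the event $\|W\|_\infty\le\tau$.

Write $d=\|\widehat\Theta-\Theta^*\|_F$. Each position where $Z_{ij}\ne\operatorname{sign}\Theta^*_{ij}$ contributes at least $1/(16p)$ to $d^2$, so there are at most $16pd^2$ such positions. Summing all entries of (2.1) gives
$$0<\mathbf 1^T\widehat\Theta^{-1}\mathbf 1\le2p+p^2\tau+\lambda\Big(-\frac{p^2}{3}+4p+32pd^2\Big).$$
For large $p$ we have $2p+p^2\tau\le3p\le\lambda p^2/4$, and hence $d^2>(p-48)/384$. With probability at least $1-1/p$ the error is therefore at least of order $\sqrt p$, although $r_n$ is bounded.

## 6 Conclusion

Both accuracy theorems of Su, Guo and Zhang reduce to one elementary inequality for the matrix inverse, applied directly to the optimality condition. For the graphical lasso, under the assumptions of their proof, this gives the printed rate in every case where it is true and the missing diagonal term in the others. It also gives explicit constants and a smaller privacy term.

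## References

[1] Banerjee, O., El Ghaoui, L., d'Aspremont, A.: Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.*, 9 (2008)

[2] Bickel, P. J., Levina, E.: Regularized estimation of large covariance matrices. *Ann. Statist.*, 36 (2008)

[3] Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9 (2014)

[4] Dwork, C., Talwar, K., Thakurta, A., Zhang, L.: Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. *Proc. STOC* (2014)

[5] Huang, J., Zhang, C.-H.: Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. arXiv:1112.6363

[6] Loh, P.-L., Wainwright, M. J.: Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. arXiv:1305.2436

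[7] Mazumder, R., Hastie, T.: Exact covariance thresholding into connected components for large-scale graphical lasso. *J. Mach. Learn. Res.*, 13 (2012)

[8] Nesterov, Y.: *Introductory Lectures on Convex Optimization*. Kluwer (2004)

[9] Rothman, A. J., Bickel, P. J., Levina, E., Zhu, J.: Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2, 494–515 (2008)

[10] Soloff, J. A., Guntuboyina, A., Jordan, M. I.: Covariance estimation with nonnegative partial correlations. arXiv:2007.15252

[11] Su, W. Q., Guo, X., Zhang, H.: Differentially private precision matrix estimation. arXiv:1909.02750

[12] Sun, Q., Tan, K. M., Liu, H., Zhang, T.: Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158

[13] Wainwright, M. J.: *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Chapter 11. Cambridge University Press (2019)

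[14] Wang, D., Huai, M., Xu, J.: Differentially private sparse inverse covariance estimation. *Proc. IEEE GlobalSIP* (2018)

[15] Wang, M., Allen, G. I.: Thresholded graphical lasso adjusts for latent variables: application to functional neural connectivity. arXiv:2104.06389

[16] van Wieringen, W. N., Peeters, C. F. W.: Ridge estimation of inverse covariance matrices from high-dimensional data. *Comput. Statist. Data Anal.*, 103 (2016)
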